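# How Many Sinks Must a Steiner Constraint Involve? Sharp Rates for Edge-Based Routing in Euclidean and Polygonal Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Manhattan plane, the edge lengths of a routing tree with a given topology can be realized whenever they can be realized for every pair of sinks. This is false in the Euclidean plane. We ask what happens if every set of $k$ sinks is checked. We show that no fixed $k$ suffices in any normed plane whose unit ball is not a parallelogram. However, in every finite-dimensional normed space, the factor by which the edges must be stretched tends to one as $k$ grows, uniformly over all trees. We determine the rate in two cases. The worst-case factor is $1+\Theta((\log k)^{-2/3})$ in the Euclidean plane. It is $1+\Theta(1/\log k)$ for each fixed polygonal plane norm with at least six sides, which includes hexagonal and octilinear routing. For an arbitrary norm in dimension $d$ and $k>d$, we prove the upper bound $1+O((\log d/\log k)^{1/2})$.

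## 1 Introduction

Oh, Pyo and Pedram [1] construct routing trees with lower and upper delay bounds by a linear program, the Edge-Based Formulation (EBF). Its only variables are the edge lengths. Geometry enters through the *Steiner constraints*, which require the tree path between two sinks to be at least as long as their distance. In the Manhattan plane these constraints guarantee that the Steiner points can be placed, because pairwise intersecting Manhattan balls have a common point. Three sinks on an equilateral triangle show that the guarantee fails in the Euclidean plane [1, Section 4.7].

This counterexample suggests a repair. Planar convex sets have a common point if every three of them do, so constraints on triples of sinks are exact for a tree with one Steiner point. Are triples, or sets of some larger fixed size, enough for all trees? If not, how many sinks must be examined together to get within a factor $1+\varepsilon$? It is not clear in advance that any number independent of the tree will do.

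The earlier results that we know give constant factors. Realizing the edge lengths amounts to extending a Lipschitz map from the leaves of a tree, and the Manhattan case is an instance of hyperconvexity [2]. With pairs alone, Grünbaum's projection constant [3] gives the factor $4/\pi$ in the Euclidean plane. Matoušek [4] obtained an absolute constant for all norms, and it follows from recent work of Kovalev [5] that the best such constant is $2e$.

The closest work is on finiteness principles for Lipschitz selection, by Fefferman and Shvartsman [6] and Shvartsman [7]. They pass from subsets of bounded size to the whole space, but their loss is a constant and is not shown to approach one for larger subsets. Such an improvement cannot be taken for granted: in the related Whitney extension problem, Fefferman and Klartag [8] gave a counterexample to a finiteness principle with factor $1+\varepsilon$. Programs for a fixed topology have also been studied as minimal fillings [9] and, with delay upper bounds in the Manhattan plane, by Maßberg [10].

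We show that a bounded number of sinks always gives the factor $1+\varepsilon$ in finite dimension. The number required is $\exp(\Theta(\varepsilon^{-3/2}))$ in the Euclidean plane. It is $\exp(\Theta(1/\varepsilon))$ for each fixed polygonal plane norm other than a parallelogram norm.

Our upper bounds average about $\log k$ nested feasible regions. The Euclidean case needs smoothly varying weights, which make the averaging error quadratic. The matching lower bound uses a tree whose edge directions perform a random walk with small steps.

Section 2 defines the problem, and Section 3 gives its dual form. Section 4 states the main theorem and its meaning for EBF. Section 5 constructs the feasible regions and proves the polygonal upper bound. Sections 6 and 7 prove the lower bounds, and Section 8 concludes. The remaining upper bounds are proved in the Appendix.

## 2 Terminology and Problem Definition

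Let $X$ be a real normed space of finite dimension $d\ge2$, with closed unit ball $B$. We write $\|\cdot\|$ both for its norm and for the norm of the dual space $X^*$.

An *instance* is a finite tree $T$ with a length $\ell_e\ge0$ for each edge and a location $p_s\in X$ for each leaf $s$. The leaves are called *sinks*, and the other vertices are *Steiner points*. A source with a given location is counted as a sink. We write $D(u,v)$ for the length of the tree path from $u$ to $v$, and put
$$r(v)=\min_{\text{sinks } s}D(v,s).$$
Thus $|r(u)-r(v)|\le D(u,v)$.

For a set $A$ of sinks, an *$A$-embedding* assigns a point $q_v\in X$ to each vertex so that
$$q_s=p_s\quad(s\in A),\qquad \|q_u-q_v\|\le \ell_{uv}\quad\text{for every edge }uv .$$
As in [1], wires may be elongated and vertices may coincide. An *embedding* is an $A$-embedding in which $A$ contains all the sinks.

**Definition 2.1** *An instance is* $k$-consistent *if it has an $A$-embedding for every set $A$ of at most $k$ sinks. Its* stretch *is the least $c\ge0$ for which the lengths $c\ell_e$ admit an embedding. For $k\ge2$, we let $\tau_k(X)$ be the supremum of the stretch over all $k$-consistent instances in $X$.*

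An instance is 2-consistent exactly when it satisfies the Steiner constraints. So Theorem 4.1 of [1] says that $\tau_2=1$ in the Manhattan plane. By a linear change of coordinates, the same holds whenever $B$ is a parallelogram.

We use Helly's theorem: a finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets has one. We also use the following inequality for a Euclidean unit vector $u$, a vector $z$ and $\lambda>0$:
$$\|\lambda u+z\|\le\lambda+\langle u,z\rangle+\frac{\|z\|^2}{2\lambda}.\tag{1}$$
It follows from $\sqrt a\le(\lambda^2+a)/(2\lambda)$.

## 3 Loads and the Stretch

Root $T$ at a vertex $o$. A *load* assigns to each sink a functional $g_s\in X^*$, with $\sum_s g_s=0$. The *force* $f_v$ is the sum of the $g_s$ over the subtree rooted at $v$. If $e$ joins $v$ to its parent, we also write $f_e=f_v$. Define
$$\mathrm{value}=\sum_s\langle g_s,p_s\rangle,\qquad \mathrm{cost}=\sum_e\ell_e\|f_e\| .$$
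For any assignment of points $q_v$ to the vertices, exchanging the order of summation gives
$$\sum_s\langle g_s,q_s\rangle=\sum_{v\ne o}\langle f_v,\;q_v-q_{\mathrm{parent}(v)}\rangle.\tag{2}$$

The next lemma is standard convex duality. A set-valued version appears in [5, Proposition 3.1].

**Lemma 3.1** *The lengths $c\ell_e$ admit an embedding if and only if $\mathrm{value}\le c\cdot\mathrm{cost}$ for every load.*

**Proof** Consider all tuples $(q_s)_s$ obtained by choosing $q_o$ freely and choosing the vector of each edge $e$ in $c\ell_eB$. They form the sum of a subspace and a compact convex set, which is closed and convex. The supremum of $\sum_s\langle g_s,q_s\rangle$ over this set is infinite unless $\sum_s g_s=0$. In that case it equals $c\cdot\mathrm{cost}$ by (2). The separation theorem completes the proof. □

## 4 The $k$-Sink Formulation

### 4.1 The Main Theorem

**Theorem 4.1** *There are absolute constants $c,C>0$ such that the following hold for every normed space $X$ of dimension $d\ge2$.*

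*(a) For $k\ge d+1$,*
$$\tau_k(X)\le1+C\Big(\frac{\log d}{\log k}\Big)^{1/2}.$$

*(b) If $X$ is Euclidean and $k\ge d+1$, then*
$$1+\frac{c}{(\log k)^{2/3}}\le\tau_k(X)\le1+C\Big(\frac{\log d}{\log k}\Big)^{2/3}.$$

*(c) If $d=2$ and $B$ is a polygon with at least six sides, there are $c_X,C_X>0$ such that, for $k\ge6$,*
$$1+\frac{c_X}{\log k}\le\tau_k(X)\le1+\frac{C_X}{\log k}.$$

*(d) If $d=2$ and $B$ is not a parallelogram, then $\tau_k(X)>1$ for every $k\ge2$.*

**Proof** The upper bound in (c) is Theorem 5.2. Part (d) and the lower bound in (c) are Theorem 6.2. The lower bound in (b) is Theorem 7.1. Part (a) and the upper bound in (b) are proved in the Appendix. □

### 4.2 Consequences for Delay Bounded Routing

Fix a topology, nonnegative edge weights, and bounds $l_s\le u_s$ on the linear delays. Let $\mathrm{EBF}_k$ be the problem of minimizing the weighted wire length over all $k$-consistent lengths that obey the delay bounds. This is a convex relaxation of the routing problem, and $\mathrm{EBF}_2$ is the weighted program of [1].

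Multiplying an optimal solution by $\tau_k(X)$ gives an embeddable tree. Its weighted length is at most $\tau_k(X)$ times the true optimum, and its delays lie in $[l_s,\tau_k(X)u_s]$. A zero skew solution keeps zero skew.

Without delay bounds, $\tau_k(X)$ is exactly the worst ratio between the true optimum and the optimum of $\mathrm{EBF}_k$. To see the lower bound, take a $k$-consistent instance and a load, and give edge $e$ the weight $\|f_e\|$. By (2), every embeddable tree has weighted length at least the value of the load. The relaxation achieves at most its cost. Now apply Lemma 3.1.

These statements concern descriptions by edge lengths on few sinks. They are not hardness results, since the routing problem is itself a convex program once coordinates are added as variables.

## 5 Placement of Steiner Points

### 5.1 Nested Feasible Regions

The following construction is the version for our problem of the sets $\Gamma_\ell$ used in [6], and it relies on the same application of Helly's theorem.

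**Lemma 5.1** *Let $L\ge0$ be an integer and let the instance be $k$-consistent, with $k\ge(d+1)d^L$. Then there are nonempty compact convex sets $K_0(v)\supseteq\dots\supseteq K_L(v)$, for all vertices $v$, such that*
$$K_j(v)\subseteq p_s+D(v,s)B\qquad\text{for every sink }s\text{ and every }j,\tag{3}$$
$$K_{j+1}(v)\subseteq K_j(u)+D(u,v)B\qquad\text{for all }u,v\text{ and }0\le j<L.\tag{4}$$

**Proof** For a nonempty set $A$ of sinks, let $R_A(v)$ be the set of positions of $v$ in $A$-embeddings. It is compact and convex. Define
$$K_j(v)=\bigcap_{1\le|A|\le d^j}R_A(v).$$
Any $d+1$ of these sets contain $R_{A'}(v)$, where $A'$ is the union of their index sets. Since $|A'|\le k$, this set is nonempty. Helly's theorem gives $K_j(v)\neq\emptyset$. Taking $A=\{s\}$ gives (3).

For (4), fix $x\in K_{j+1}(v)$. Consider the ball $x+D(u,v)B$ together with the sets $R_A(u)$ for $1\le|A|\le d^j$. Any $d+1$ of the latter sets intersect, as above. If we take at most $d$ of them, the union $A'$ of their index sets has at most $d^{j+1}$ elements. Hence some $A'$-embedding has $q_v=x$. Its point $q_u$ lies in the chosen sets and in the ball. By Helly's theorem, the ball meets $K_j(u)$. □

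By (3), we have $K_j(s)=\{p_s\}$ at a sink, and $K_0(v)$ has diameter at most $2r(v)$.

### 5.2 Polygonal Metrics

Let $B$ be a polygon with at least six sides, and let $a_i$ be the vertices of the dual unit ball in cyclic order. By central symmetry, the angle from $a_{i-1}$ to $a_{i+1}$ is less than $\pi$. Therefore
$$a_i=\alpha_ia_{i-1}+\beta_ia_{i+1},\qquad\alpha_i,\beta_i>0.\tag{5}$$
Put $\sigma_i=\alpha_i+\beta_i$. Since $a_i$ is a vertex, $\sigma_i>1$.

**Theorem 5.2** *For such a polygon, let $k\ge6$ and $L=\lfloor\log_2(k/3)\rfloor$. Then $\tau_k(X)\le1+\lambda$, where*
$$\lambda=\frac2L\max_i\frac{\sigma_i}{\sigma_i-1}.$$

For the regular hexagon $\lambda=4/L$, and for the regular octagon $\lambda=(4+2\sqrt2)/L$.

**Proof** Take the sets of Lemma 5.1 and define
$$h_j(v,i)=\max_{x\in K_j(v)}\langle a_i,x\rangle,\qquad H(v,i)=\frac1L\sum_{j=0}^{L-1}h_j(v,i),$$
$$G(v,i)=\min_u\big[H(u,i)+D(u,v)\big]+\lambda r(v).$$
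Clearly $|G(u,i)-G(v,i)|\le(1+\lambda)D(u,v)$. By (4) and the diameter bound,
$$H(u,i)+D(u,v)\ge\frac1L\sum_{j=1}^{L}h_j(v,i)\ge H(v,i)-\frac{2r(v)}L .$$
Hence
$$H(v,i)+(\lambda-2/L)\,r(v)\le G(v,i)\le H(v,i)+\lambda r(v).\tag{6}$$
Support functions are sublinear, so $H(v,i)\le\alpha_iH(v,i-1)+\beta_iH(v,i+1)$. Our choice of $\lambda$ gives $\sigma_i(\lambda-2/L)\ge\lambda$. With (6), this yields
$$G(v,i)\le\alpha_iG(v,i-1)+\beta_iG(v,i+1).\tag{7}$$

Let $\varphi_v$ be the function on $X^*$ that is linear on each cone spanned by $a_i,a_{i+1}$ and has $\varphi_v(a_i)=G(v,i)$. Inequality (7) says that $\varphi_v$ is convex across the ray through $a_i$. So it is convex on every line missing the origin, and by continuity on every line. It is therefore the support function of a nonempty compact convex set $W(v)$. By (6), $W(s)=\{p_s\}$ at each sink.

The support function of $B$ is linear on the same cones and equals 1 at each $a_i$. Comparing support functions gives
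$$W(u)\subseteq W(v)+(1+\lambda)\ell_{uv}B$$
for every edge $uv$. We finish with the top down placement of [1]. Put the root anywhere in its region. Then put each child $v$ of a placed vertex $u$ at a point of $W(v)$ within distance $(1+\lambda)\ell_{uv}$ of $q_u$. □

## 6 No Fixed $k$ Is Exact Outside the Manhattan Plane

Both lower bounds start from a drawing of a tree in which the forces point along the edges. We shorten most of the edges slightly, so that Lemma 3.1 rules out an embedding. We then show that the part of the tree serving any $k$ sinks can be moved to fit the shorter lengths.

In both constructions the root $o$ is a sink, which stays fixed, and every vertex has at most two children. Given a set $A$ of at most $k$ sinks, let $T_A$ be the union of the paths from $o$ to $A$. It suffices to place $T_A$, because any other vertex can be put on its nearest ancestor in $T_A$.

Following [11], at a vertex with two child edges we call the one with more sinks of $A$ below it *heavy* and the other *light*. Ties are broken arbitrarily.

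**Lemma 6.1** *A downward path in $T_A$ has at most $\log_2k$ light edges.*

**Proof** Crossing a light edge at least halves the number of sinks of $A$ below. This number stays positive in $T_A$. □

**Theorem 6.2** *Let $X$ be a plane in which $B$ is not a parallelogram. Then $\tau_k(X)>1$ for every $k\ge2$. If $B$ is also a polygon, then $\tau_k(X)\ge1+c_X/\log k$ for some $c_X>0$.*

**Proof** *Directions.* A norm is differentiable on a dense set, and it is the supremum of its gradients at those points. If these gradients lay on two lines, $B$ would be a parallelogram. So we can choose three unit vectors at which the gradients exist and are pairwise nonparallel.

Adding their negatives gives unit vectors $u_i$ with gradients $a_i$, $i\in\mathbb Z_6$, where the $a_i$ are numbered in cyclic order. We have $\langle a_i,u_i\rangle=\|a_i\|=1$. Relation (5) holds for these $a_i$, with $\sigma_i=\alpha_i+\beta_i\ge1$. There is a nondecreasing function $\omega$, with $\omega(t)=o(t)$ as $t\to0$, such that
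$$\|u_i+z\|\le1+\langle a_i,z\rangle+\omega(\|z\|).\tag{8}$$
For a polygon, we can take $\omega$ to vanish near zero.

Let $\rho=\min_i\min(\alpha_i,\beta_i)/\sigma_i$. Choose $C_0$ so that
$$\|z\|\le \tfrac12C_0\max\big(|\langle a_{i-1},z\rangle|,|\langle a_{i+1},z\rangle|\big)\quad\text{for all }z,i.$$
Put $\Lambda=1+\log_2k$ and $N=\lceil4C_0\Lambda/\rho\rceil+1$. Choose $x\in(0,1)$ so small that $\eta=\omega(C_0x)$ satisfies $N\eta\le x/2$. Finally, let $\varepsilon=\rho x/(2\Lambda)$. For a polygon, $x$ can be chosen independently of $k$, with $\eta=0$.

*The instance.* There are $N$ levels of edges. An edge has a type $i$, a scale $t$ and a force $ma_i$, and it is drawn as the vector $tu_i$. The single edge at the root has type 0 and $t=m=1$.

Each edge above the last level has two child edges. Their types are $i-1$ and $i+1$, both have scale $t/\sigma_i$, and their forces are $m\alpha_ia_{i-1}$ and $m\beta_ia_{i+1}$. By (5) the forces balance at each Steiner point, so they come from a load.

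The sinks are located as drawn. An edge of scale $t$ gets length $(1+C_0x)t$ on the last level and $(1-\varepsilon)t$ on the other levels.

On each level the products $mt$ sum to 1. So the value is $N$ by (2). Since $(N-1)\varepsilon\ge2C_0x$, the cost is
$$N-(N-1)\varepsilon+C_0x\le N-(N-1)\varepsilon/2\le N(1-\varepsilon/4).$$
The stretch is thus at least $1+\varepsilon/4$. Both claims follow once we prove $k$-consistency.

*Consistency.* Fix $A$. We assign a number $y_e$ to each edge whose upper end is in $T_A$. The first edge gets 0. The heavy child edge of $e$ gets $y_e+\eta$, and the light one gets $y_e+\eta+\varepsilon/\rho$. By Lemma 6.1,
$$0\le y_e\le N\eta+\Lambda\varepsilon/\rho\le x.$$

Move each Steiner point $v$ of $T_A$ by the unique vector $\delta_v$ for which $\langle a_j,\delta_v\rangle=-y_{e'}t'$ holds for both of its child edges $e'$. Here $j$ and $t'$ are the type and scale of $e'$. Then $\|\delta_v\|\le C_0xt'/2$. Sinks do not move.

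Let $e=vv'$ be an edge of $T_A$ of type $i$ and scale $t$, with $v$ above $v'$. Then $\|\delta_{v'}-\delta_v\|\le C_0xt$, which settles the last level. On the other levels, $\langle a_i,\delta_v\rangle=-y_et$. If $e_-$ and $e_+$ are the child edges of $e$, then (5) gives
$$\langle a_i,\delta_{v'}\rangle=-t\,\frac{\alpha_iy_{e_-}+\beta_iy_{e_+}}{\sigma_i}\le-t(y_e+\eta+\varepsilon).$$
By (8), the moved edge has length at most $t(1-\eta-\varepsilon+\eta)=(1-\varepsilon)t$. □

## 7 The Euclidean Lower Bound

In Section 6, a displacement that is small relative to the edges is free for a polygon. In the Euclidean plane it has a quadratic price. The next construction branches at a small angle $\theta$. It shortens edges by a fraction of order $\theta^2$, and yet tolerates on the order of $\theta^{-3}$ light edges along a path.

**Theorem 7.1** *Let $n\ge64$ be an integer and let $2\le k\le2^{n^3/40000}$. There is a $k$-consistent instance in the Euclidean plane with stretch at least $1+1/(23n^2)$.*

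Taking $n=\max(64,\lceil(40000\log_2k)^{1/3}\rceil)$ gives the lower bound in Theorem 4.1(b). The same instance works in every higher dimension, because orthogonal projection onto the plane does not lengthen any edge.

Throughout the proof,
$$\theta=\frac5n,\qquad\varepsilon=\frac{\theta^2}{40},\qquad Y=\frac1{32n}.$$
Note that $\theta<0.1$ and $\theta^3\le Y$.

### 7.1 The Instance

Each edge $e$ has a unit *direction* $u_e$, a force $f_e=m_eu_e$ and a *scale vector* $w_e$. Edges are either long or short:

- A long edge is drawn as the vector $\langle w_e,u_e\rangle u_e$.
- A short edge is drawn as the vector $\theta^2\langle w_e,u_e\rangle u_e$.

The root has one long edge, for which $u_e=w_e=f_e$ is a unit vector.

Let $\psi_e$ be the angle between $u_e$ and $w_e$. Let $\nu_e$ count the short edges since the most recent long edge, up to and including $e$, so that $\nu_e=0$ on a long edge. Put
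$$P_e=\sec\psi_e+\theta^2\nu_e.$$
The $(n+1)$-st long edge on a path from the root is called *final*, and it ends at a sink. Below any other edge $e$ we apply one of two rules.

- **Branch**, if $P_e<2$. Attach two short edges whose directions are $u_e$ rotated by $\pm\theta$. Both have scale vector $w_e$, and both have force of size $m_e/(2\cos\theta)$.
- **Reset**, if $P_e\ge2$. Attach one long edge with the direction and force of $e$, and with scale vector $\langle w_e,u_e\rangle u_e$.

On a long edge, $w_e$ is a positive multiple of $u_e$ and $P_e=1$. The binary tree of short edges below a nonfinal long edge is called a *phase*. A phase is finite, since branching requires $\theta^2\nu_e<1$. Branching also requires $\psi_e<\pi/3$. So every edge has $\psi_e<\pi/3+\theta$, and hence
$$\cos\psi_e\ge1/3.\tag{9}$$
The forces balance at every Steiner point, so they come from a load.

The sinks are located as drawn. The length $\ell_e$ is the drawn length multiplied by $1-\varepsilon$ for a short edge, by $1+3Y$ for a final edge, and by 1 for any other long edge.

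### 7.2 The Stretch

Put $\mu_e=\langle f_e,w_e\rangle$. At a branch, $\mu_e$ is the sum of the values on the two child edges. At a reset it is unchanged. So for each $i$, the values $\mu_e$ on the $i$-th long edges sum to 1. With $S=\theta^2\sum_{e\text{ short}}\mu_e$, equation (2) gives
$$\mathrm{value}=n+1+S,\qquad\mathrm{cost}=n+1+S-\varepsilon S+3Y.$$

We claim that $S\ge n/3$. We have $\mu_eP_e=m_e\|w_e\|+\theta^2\nu_e\mu_e$. At a branch below $e$, the sum of this quantity over the two child edges exceeds its value at $e$ by
$$\mu_e\big(\sec\psi_e\,(\sec\theta-1)+\theta^2\big)\le3\theta^2\mu_e .$$
Here we used $\sec\psi_e<2$ and $\sec\theta-1\le\theta^2$. These increases total at most $3S$. On the other hand, for each $i\le n$, the sum of $\mu_eP_e$ is 1 on the $i$-th long edges and at least 2 on the last edges of the phases below them. This proves the claim.

It follows that $3Y\le\varepsilon n/6\le\varepsilon S/2$ and that $\mathrm{value}\le7S$. Therefore $\mathrm{cost}\le(1-\varepsilon/14)\,\mathrm{value}$. By Lemma 3.1, the stretch is at least $1+\varepsilon/14\ge1+1/(23n^2)$.

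### 7.3 Consistency

Fix a set $A$ of at most $k$ sinks. Define numbers $y_v$ on $T_A$, starting from $y_o=0$. Going down the tree, $y$ increases by $16Y^2$ across a nonfinal long edge and by $\theta^4$ across a light short edge. It is otherwise unchanged. By Lemma 6.1,
$$0\le y_v\le16nY^2+\theta^4\log_2k\le Y/2+Y/2=Y .$$

Let $v$ be a Steiner point of $T_A$, and let $e$ be the edge above it. Move $v$ by
$$\delta_v=-y_vw_e+c_v.$$
At a reset, $c_v=0$. At a branch, $c_v$ is perpendicular to $u_e$, has length $\theta^3\|w_e\|/20$, and points to the side of the heavy child edge. Sinks do not move.

Consider an edge $vv'$ of $T_A$, with $v$ above $v'$. Let $u$ be its direction and $w$ its scale vector. Put $t=\|w\|$ and $z=\delta_{v'}-\delta_v$.

*Short edges.* By (9), the drawn length $\lambda$ lies in $[\theta^2t/3,\ \theta^2t]$. The edge above $v$ also has scale vector $w$, so
$$z=-(y_{v'}-y_v)w+c_{v'}-c_v .$$
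We have $\langle u,c_{v'}\rangle=0$. Also $\langle u,c_v\rangle=\pm\theta^3t\sin\theta/20$, with the plus sign for a heavy edge. Using $0.9\,\theta\le\sin\theta\le\theta$, we obtain the following upper bounds.

| Edge | $\langle u,z\rangle$ | $\Vert z\Vert$ | $\Vert z\Vert^2/(2\lambda)$ |
|---|---|---|---|
| heavy | $-0.045\,\theta^4t$ | $0.1\,\theta^3t$ | $0.015\,\theta^4t$ |
| light | $(-1/3+0.05)\,\theta^4t$ | $0.2\,\theta^3t$ | $0.06\,\theta^4t$ |

In both cases, (1) shows that the moved edge has length at most $\lambda-0.03\,\theta^4t\le(1-\varepsilon)\lambda$.

*Nonfinal long edges.* Here $w=tu$, and the edge is drawn as $w$. If $v\ne o$, the scale vector above $v$ is $w+w^\perp$ with $w^\perp$ perpendicular to $u$. By (9), this scale vector has length at most $3t$. If $v=o$, put $w^\perp=0$. Then
$$z=-16Y^2w+(y_vw^\perp+c_{v'}).$$
The term in parentheses is perpendicular to $u$ and has length at most $(3Y+\theta^3)t\le4Yt$. So the squared length of the moved edge is at most
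$$t^2\big((1-16Y^2)^2+16Y^2\big)\le t^2.$$

*Final edges.* Here $z=y_v(w+w^\perp)$, so the moved edge has length at most $(1+3Y)t$.

Every moved edge fits its assigned length, so we have an $A$-embedding. This proves Theorem 7.1. □

The Steiner points of degree two can be removed by merging their two edges and adding the lengths. This affects neither consistency nor stretch, so the examples may be taken to have only Steiner points of degree three.

## 8 Conclusion

Among normed planes, only the Manhattan plane and its linear images admit an exact edge-based formulation whose geometric constraints each involve a bounded number of sinks. Every finite-dimensional normed space admits an approximate one. In the Euclidean plane the error decays as $(\log k)^{-2/3}$. For each of the other polygonal plane norms it decays as $1/\log k$. We have not tried to optimize the constants.

We do not know whether the exponent $1/2$ in Theorem 4.1(a) is attained by any norm. In particular, it is open whether the Euclidean exponent is the worst among normed planes. We also do not know the rate for three-dimensional Manhattan routing, or whether the factor $\log d$ is needed in Theorem 4.1(b).

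## References

[1] J. Oh, I. Pyo and M. Pedram, "Constructing Lower and Upper Bounded Delay Routing Trees Using Linear Programming," Report CENG 96-05, University of Southern California, 1996.

[2] N. Aronszajn and P. Panitchpakdi, "Extension of uniformly continuous transformations and hyperconvex metric spaces," *Pacific J. Math.* 6, pp. 405–439, 1956.

[3] B. Grünbaum, "Projection constants," *Trans. Amer. Math. Soc.* 95, pp. 451–465, 1960.

[4] J. Matoušek, "Extension of Lipschitz mappings on metric trees," *Comment. Math. Univ. Carolinae* 31, pp. 99–104, 1990.

[5] L. V. Kovalev, "Sharp Lipschitz retraction constants for hyperspaces of convex sets," arXiv:2612.09350, 2026.

[6] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geom. Funct. Anal.* 28, 2018; arXiv:1801.00325.

[7] P. Shvartsman, "On the core of a low dimensional set-valued mapping," arXiv:2102.07609, 2021.

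[8] C. Fefferman and B. Klartag, "An example related to Whitney extension with almost minimal $C^m$ norm," *Rev. Mat. Iberoam.* 25, 2009.

[9] A. O. Ivanov and A. A. Tuzhilin, "One-dimensional Gromov minimal filling problem," *Sbornik: Mathematics* 203, 2012.

[10] J. Maßberg, "The rectilinear Steiner tree problem with given topology and length restrictions," arXiv:1412.5010, 2014.

[11] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. System Sci.* 26, pp. 362–391, 1983.

[12] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM* 32, pp. 130–136, 1985.

[13] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987.

## 9 Appendix

**Proof of the upper bounds in Theorem 4.1(a) and (b)**

Let $L\ge0$ be the largest integer with $(d+1)d^L\le k$, and put $N=L+1$. Since $k<d^{N+2}$, we have $N\ge\log k/(3\log d)$. Fix $0<\varepsilon\le1$ and put $t=\varepsilon N$. We will prove
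$$\tau_k(X)\le(1+\varepsilon)\Big(1+E+\frac{768}{t^3}\Big),\tag{10}$$
where $E=21/t$ for any norm, and $E=216/t^2$ for a Euclidean norm. The choice $\varepsilon=N^{-1/2}$ then gives (a), and $\varepsilon=N^{-2/3}$ gives the upper bound in (b).

The argument averages over shifts, as in [12]. It uses smooth weights to make the error quadratic, in the spirit of the IMS localization formula [13].

Take a $k$-consistent instance. A single edge is trivial, so root the tree at a Steiner point $o$. By Lemma 3.1, it suffices to bound the value of a load by the right side of (10) times its cost. Every edge has sinks on both sides, so loads with $f_v\ne0$ for all $v\ne o$ are dense. By continuity, we may assume that our load is one of them.

### 9.1 Coarsening the Tree

We mark vertices from the bottom up. Every sink is marked. For a Steiner point $v$, let $\mathrm{Ch}(v)$ be the set of its marked proper descendants that have no marked vertex strictly between them and $v$. Then
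$$f_v=\sum_{u\in\mathrm{Ch}(v)}f_u,\qquad\text{and we put}\qquad M_v=\sum_{u\in\mathrm{Ch}(v)}\|f_u\|>0.$$
Mark $v$ if $M_v\ge(1+\varepsilon)\|f_v\|$. The root is marked, since $f_o=0$. Let $I$ be the set of marked Steiner points, and define
$$Q=\sum_{v\in I}\ \sum_{u\in\mathrm{Ch}(v)}D(u,v)\|f_u\|.$$

In this sum, the length of the edge above a vertex $v'$ has coefficient $\|f_{v'}\|$ if $v'$ is marked. Otherwise its coefficient is $M_{v'}<(1+\varepsilon)\|f_{v'}\|$. Hence
$$Q\le(1+\varepsilon)\,\mathrm{cost}.\tag{11}$$

Since $r$ vanishes at sinks and $f_o=0$,
$$\sum_{v\in I}r(v)\big(M_v-\|f_v\|\big)=\sum_{v\in I}\ \sum_{u\in\mathrm{Ch}(v)}\big(r(v)-r(u)\big)\|f_u\|\le Q .$$
For $v\in I$ we have $M_v-\|f_v\|\ge\varepsilon M_v/2$. Therefore
$$\sum_{v\in I}r(v)M_v\le2Q/\varepsilon.\tag{12}$$

### 9.2 Splitting the Forces

For $j=0,\dots,L$, define
$$b_j=\frac2\varepsilon+\min(j,L-j),\qquad Z=\sum_jb_j^2,\qquad w_j=\frac{b_j^2}Z .$$
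Indices are now read modulo $N$, so $L+1$ means 0. We have $|b_{j+1}-b_j|\le1$. This gives
$$b_{j+1}\le(1+\varepsilon/2)b_j,\qquad|w_{j+1}-w_j|\le3b_j/Z.\tag{13}$$
Also $b_j\ge\min(j+1,N-j)$, so
$$Z\ge\int_0^N\min(s,N-s)^2\,ds=N^3/12.$$

We split the force at each marked vertex into $N$ pieces
$$f_{v,j}=w_jf_v+\|f_v\|\gamma_{v,j}.$$
The corrections $\gamma_{v,j}\in X^*$ are defined from the top down. Put $\gamma_{o,j}=0$. For $v\in I$ and $u\in\mathrm{Ch}(v)$, put
$$\gamma_{u,j}=\frac{(w_{j+1}-w_j)f_v+\|f_v\|\gamma_{v,j+1}}{M_v}.$$

**Lemma 9.1** *For every marked $u$, every $v\in I$ and every $j$,*
$$\sum_i\gamma_{u,i}=0,\qquad\|\gamma_{u,j}\|\le\frac{6b_j}{\varepsilon Z},\qquad\sum_{u'\in\mathrm{Ch}(v)}f_{u',j}=f_{v,j+1}.$$

**Proof** The first claim follows by induction down the tree, since the differences $w_{j+1}-w_j$ sum to zero.

For the second claim, let $u\in\mathrm{Ch}(v)$. The marking rule, (13) and induction give
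$$\|\gamma_{u,j}\|\le\frac1{1+\varepsilon}\Big(\frac{3b_j}Z+\frac{6(1+\varepsilon/2)b_j}{\varepsilon Z}\Big)=\frac{6b_j}{\varepsilon Z}.$$

For the third claim, the sum equals
$$w_jf_v+(w_{j+1}-w_j)f_v+\|f_v\|\gamma_{v,j+1}=f_{v,j+1}.\qquad\square$$

In particular, $\sum_jf_{u,j}=f_u$. We next show that splitting adds little to the total norm.

**Lemma 9.2** *For every marked $u\ne o$,*
$$\sum_j\|f_{u,j}\|\le(1+E)\|f_u\|,\qquad\|f_{u,L}\|\le\frac{16}{\varepsilon^2Z}\|f_u\|.$$

**Proof** For any norm, Lemma 9.1 and the Cauchy–Schwarz inequality give
$$\sum_j\|\gamma_{u,j}\|\le\frac6\varepsilon\sqrt{N/Z}\le\frac{21}t .$$
The triangle inequality now gives the first claim with $E=21/t$.

For a Euclidean norm, apply (1) with $\lambda=w_j$ and the unit vector $f_u/\|f_u\|$. The linear terms cancel, because $\sum_j\gamma_{u,j}=0$. Thus
$$\sum_j\frac{\|f_{u,j}\|}{\|f_u\|}\le1+\sum_j\frac{\|\gamma_{u,j}\|^2}{2w_j}\le1+\frac{18N}{\varepsilon^2Z}\le1+\frac{216}{t^2}.$$

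Finally, $b_L=2/\varepsilon$ gives $w_L+\|\gamma_{u,L}\|\le(4+12)/(\varepsilon^2Z)$. □

### 9.3 Summing over the Tree

Take the regions $K_j(v)$ of Lemma 5.1. For a marked vertex $v$, define
$$\phi_j(v)=\min_{x\in K_j(v)}\langle f_{v,j},x\rangle,\qquad\Phi(v)=\sum_j\phi_j(v).$$
Then $\Phi(o)=0$, and $\Phi(s)=\langle g_s,p_s\rangle$ at each sink.

Fix $v\in I$ and an index $j$. Let $x\in K_{j+1}(v)$ attain $\phi_{j+1}(v)$, and let $u\in\mathrm{Ch}(v)$.

- If $j<L$, then by (4) the set $K_j(u)$ has a point within distance $D(u,v)$ of $x$.
- If $j=L$, let $s$ be a sink with $D(v,s)=r(v)$. By (3), the point $x$ is within $r(v)$ of $p_s$, and every point of $K_L(u)$ is within $r(v)+D(u,v)$ of $p_s$. So $K_L(u)$ has a point within distance $D(u,v)+2r(v)$ of $x$.

Evaluate $f_{u,j}$ at that point and sum over $u\in\mathrm{Ch}(v)$. By Lemma 9.1, $\sum_u\langle f_{u,j},x\rangle=\phi_{j+1}(v)$. Summing also over $j$, we get
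$$\sum_{u\in\mathrm{Ch}(v)}\Phi(u)-\Phi(v)\le\sum_{u\in\mathrm{Ch}(v)}D(u,v)\sum_j\|f_{u,j}\|+2r(v)\sum_{u\in\mathrm{Ch}(v)}\|f_{u,L}\|.$$

Now sum over $v\in I$. The left sides telescope to the value of the load. Lemma 9.2 and (12) give
$$\mathrm{value}\le(1+E)Q+\frac{32}{\varepsilon^2Z}\sum_{v\in I}r(v)M_v\le\Big(1+E+\frac{64}{\varepsilon^3Z}\Big)Q\le\Big(1+E+\frac{768}{t^3}\Big)Q.$$
Together with (11) and Lemma 3.1, this proves (10). □
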